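# A ONE-CASE PROOF OF FREUND'S THEOREM ON BALANCED PHASE I – PHASE II POTENTIAL REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider a linear program with a nonempty bounded optimal set and unknown optimal value $z^*$. We are given a parameter $\beta>0$, an infeasible interior starting point, and a lower bound on $z^*$ which certifies that this point satisfies

$$c^Tx-z^*<\beta\,\xi^Tx ,$$

where $\xi^Tx$ is the infeasibility. Freund proved that a potential reduction algorithm can preserve this inequality, never increase the infeasibility, and shrink a geometric bound on all the gaps by a constant factor every $O(n)$ iterations. His proof separates primal steps from dual updates and builds each new lower bound from Karush-Kuhn-Tucker multipliers.

We prove the theorem with a different iteration that has only one kind of step. Among the short steps with a prescribed rate of descent, it takes one that makes the next lower bound *smallest*. A step toward an optimal solution is always a candidate, so the new bound is valid by convexity. The potential function, the convergence constant and the order of work per iteration are unchanged. The guaranteed decrease in potential is $1/4$ rather than $1/6$.

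**Key words:** Linear programming, potential reduction, infeasible start, lower bounds.

## 1. Introduction

This paper treats the linear program

$$z^*=\min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge 0\},$$

starting from a point $x^0>0$ with $Ax^0=b$ but $\xi^Tx^0>0$. Phase I drives $\xi^Tx$ to zero, and Phase II drives $c^Tx$ to $z^*$. The formulation is due to Anstreicher [1]. Methods that pursue both goals together were first built on Karmarkar's projective algorithm [11], by de Ghellinck and Vial [8] and Anstreicher [1]. Anstreicher [2] and Todd [12] then gave versions based on the affine potential reduction methods of Gonzaga [9] and Ye [14]. Todd [13] surveys the area.

Freund [6] showed that the user can fix the balance between the two phases in advance. His algorithm maintains

$$c^Tx-z^*<\beta\,\xi^Tx \tag{1.1}$$

for a chosen $\beta>0$, is monotone in $\xi^Tx$, and converges geometrically. He later gave a path-following counterpart [7]. The main result of [6] is its Theorem 3.1, together with the construction in its Section 4 of iterates satisfying that theorem's hypotheses. Both parts are proved here.

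**The Lower Bound as the Objective.** Condition (1.1) is enforced through a number $B\le z^*$, and the difficulty is to move $B$ without knowing $z^*$. In [6], $B$ stays fixed while a projected gradient is long. When that vector is short, the optimality conditions of a quadratic program are turned into a dual feasible solution. Further estimates show that its value raises $B$ enough to reduce the potential. The methods of [2], [5] and [12] also have separate lower-bounding procedures.

Here descent of the potential is a *constraint* of the direction-finding problem, and $B$ is its *objective*. If any candidate step has $B\le z^*$, then so does the minimizing step. It is therefore enough to exhibit one candidate, and the algorithm never needs to know it. This removes the Karush-Kuhn-Tucker system, the distinction between long and short gradients, both dual improvement results (Lemma 4.1 and Theorem 4.2 of [6]), and the assumption $n\ge3$. The new iteration produces lower bounds but, unlike Freund's, does not output dual solutions.

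Several ingredients are borrowed.

- The potential function and the argument of Section 3 are Freund's [6], following Karmarkar [11].
- The monotonicity constraint is Anstreicher's [3].
- Comparison with a step toward an optimal solution goes back to [11]. Estimate (4.3) below is the one behind Gonzaga's result [9] that the projected gradient is long when the optimal value is known.
- Staying below an unknown optimal value by minimizing over a set that contains the solutions is the principle of outer approximation. Beck and Sabach [4] and Jiang et al. [10] use it in bilevel optimization.

Our contribution is to combine the last two ideas in program (4.2), which makes a dual step unnecessary. We know of no earlier use of this program.

Section 2 fixes notation and assumptions. Section 3 derives the convergence bounds from a decrease in potential. Section 4 gives the algorithm and completes the proof. Section 5, on which the proof does not depend, discusses enhancements and verifies the guarantee for Freund's original iteration as well.

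## 2. Notation and Problem Formulation

The problem, with $x\in\mathbb R^n$, and its dual are

$$\text{LP:}\quad z^*=\min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\},$$

$$\text{LD:}\quad \max\{b^T\pi:\ A^T\pi+\theta\xi+s=c,\ s\ge0\}.$$

Throughout, the data $x^0,B^0,\beta$ and the problem satisfy:

**A(i)** $Ax^0=b$, $x^0>0$ and $\xi^Tx^0>0$.

**A(ii)** $\beta>0$ and $(c-\beta\xi)^Tx^0<B^0\le z^*$.

**A(iii)** The optimal set of LP is nonempty and bounded.

These are the assumptions under which Theorem 3.1 of [6] is stated, with $n\ge3$ omitted. Let $x^*$ be optimal for LP and let $(\pi^*,\theta^*,s^*)$ be any optimal solution of LD. By linear programming duality, $b^T\pi^*=z^*$. Operation counts refer to exact arithmetic with square roots, after redundant rows of $A$ are deleted.

We append a slack variable $t$ and put

$$N=n+1,\qquad y=(x,t),\qquad \bar A=[A\ \ 0],\qquad \eta=(\xi,0),\qquad a=(c-\beta\xi,\,1).$$

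Thus $\eta^Ty=\xi^Tx$ is the infeasibility of $y$. We call

$$B=a^Ty=(c-\beta\xi)^Tx+t$$

the *bound* of $y$. The starting point is $y^0=(x^0,t^0)$, with $t^0>0$ chosen so that $a^Ty^0=B^0$. The point $y^*=(x^*,0)$ satisfies

$$\bar Ay^*=b,\qquad y^*\ge0,\qquad \eta^Ty^*=0,\qquad a^Ty^*=z^*. \tag{2.1}$$

We write $Y=\operatorname{diag}(y)$, $e=(1,\dots,1)^T\in\mathbb R^N$, and $\|\cdot\|$ for the Euclidean norm.

## 3. The Potential Reduction Problem and Its Convergence Properties

For a parameter $q\ge N$, Freund's potential reduction problem reads

$$\text{PR:}\quad \min\ F(y)=q\ln(\eta^Ty)-\sum_{j=1}^N\ln y_j\qquad\text{s.t.}\quad \bar Ay=b,\quad y>0,\quad a^Ty\le z^*.$$

If $y=(x,t)$ satisfies these constraints and has bound $B$, then

$$\theta^*\,\xi^Tx\ \le\ c^Tx-z^*\ \le\ c^Tx-B\ <\ \beta\,\xi^Tx. \tag{3.1}$$

The first inequality holds because $c^Tx=z^*+\theta^*\xi^Tx+x^Ts^*$. The other two say that $B\le z^*$ and $t>0$. In particular, (1.1) holds.

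At $y^0$, (3.1) gives $\theta^*<\beta$. It then forces $\xi^Tx>0$ at every feasible point of PR, so $F$ is defined at all of them.

Next let

$$P=\{y\ge0:\ \bar Ay=b,\ \ a^Ty\le z^*,\ \ 0\le\eta^Ty\le\eta^Ty^0\}.$$

A recession direction $(d,r)\ge0$ of $P$ has $Ad=0$, $\xi^Td=0$ and $c^Td+r\le0$. The ray from $x^*$ along $d$ is then optimal for LP, so $d=0$ by A(iii), and hence $r=0$. Thus $P$ is a polytope containing $y^0$, and we may define Freund's constant $C_1$ by

$$M=\max_{y\in P}\ \sum_{j=1}^N y_j/y^0_j,\qquad C_1=(M/N)^{N/q}.$$

**Theorem 3.1 (Convergence).** *Assume A(i)–A(iii), and let $\delta>0$. Let $y^k=(x^k,t^k)$, $k=0,1,\dots$, be feasible for PR, with*

$$\xi^Tx^{k+1}\le\xi^Tx^k\qquad\text{and}\qquad F(y^{k+1})\le F(y^k)-\delta .$$

*Put $B^k=a^Ty^k$ and $\varepsilon_k=(\xi^Tx^0)\,C_1\exp(-k\delta/q)$. Then*

(i) $0<\xi^Tx^k\le\varepsilon_k$,

(ii) $-|\theta^*|\,\varepsilon_k\le c^Tx^k-z^*\le\beta\varepsilon_k$,

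(iii) $-|\theta^*|\,\varepsilon_k\le c^Tx^k-B^k\le\beta\varepsilon_k$,

(iv) $0\le z^*-B^k\le(\beta+|\theta^*|)\,\varepsilon_k$.

**Proof:** Since $y^k\in P$, the arithmetic-geometric mean inequality gives

$$q\ln\frac{\xi^Tx^k}{\xi^Tx^0}=F(y^k)-F(y^0)+\sum_{j=1}^N\ln\frac{y^k_j}{y^0_j}\le-k\delta+N\ln\frac MN .$$

This proves (i). Both middle terms of (3.1) therefore lie in $[-|\theta^*|\varepsilon_k,\ \beta\varepsilon_k]$, which proves (ii) and (iii). Their difference is $z^*-B^k\ge0$, which proves (iv). $\square$

The case $\delta=1/6$ is Theorem 3.1 of [6], with two misprints of the 1991 report corrected. First, the program defining $C_1$ is displayed there without the constraint $y\ge0$, which its proof uses. Including it can only lower $C_1$. Second, (iv) is printed there without the factor $\xi^Tx^0$. That factor is needed: multiplying $b,x^0,B^0$ by a large constant scales $z^*-B^0$ but leaves $\beta,\theta^*,C_1$ unchanged.

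## 4. An Algorithm for PR with a Single Kind of Step

From now on $q\ge N+\sqrt N$. Let $y$ be feasible for PR, and let

$$g=Y\nabla F(y)=\frac{q}{\eta^Ty}\,Y\eta-e .$$

If $\|u\|\le\alpha<1$ and $y+Yu$ is also feasible for PR, the logarithm inequalities of the Appendix give the usual estimate

$$F(y+Yu)-F(y)=q\ln\Big(1+\frac{\eta^TYu}{\eta^Ty}\Big)-\sum_{j=1}^N\ln(1+u_j)\ \le\ g^Tu+\frac{\alpha^2}{2(1-\alpha)} . \tag{4.1}$$

We choose the step by solving the following program, whose data do not involve $z^*$:

$$\begin{aligned}\text{Q}(y):\quad \min_u\ \ & a^T(y+Yu)\\ \text{s.t.}\ \ & \bar AYu=0,\qquad g^Tu=-\tfrac12,\qquad \eta^TYu\le0,\qquad \|u\|\le\tfrac12 .\end{aligned} \tag{4.2}$$

**Theorem 4.1 (Improvement).** *Assume A(i)–A(iii) and $q\ge N+\sqrt N$, and let $y$ be feasible for PR. Then* Q$(y)$ *has an optimal solution. For any optimal $u$, the point $\hat y=y+Yu$ is feasible for PR and satisfies*

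$$\eta^T\hat y\le\eta^Ty,\qquad F(\hat y)\le F(y)-\tfrac14 .$$

**Proof:** Put $v=Y^{-1}y^*\ge0$ and $D=e^Tv+q-N\ge1$. We have $g^Te=q-N$, and $g^Tv=-e^Tv$ by (2.1). Hence

$$g^T(v-e)=-D,\qquad \|v-e\|\le\|v\|+\|e\|\le e^Tv+\sqrt N\le D . \tag{4.3}$$

Let $\lambda=1/(2D)\in(0,1)$ and $u^*=\lambda(v-e)$. By (4.3), $g^Tu^*=-\frac12$ and $\|u^*\|\le\frac12$. Since $Yu^*=\lambda(y^*-y)$, we also have $\bar AYu^*=0$ and $\eta^TYu^*=-\lambda\eta^Ty<0$.

So $u^*$ lies in the compact feasible set of Q$(y)$. An optimal $u$ therefore exists, and

$$a^T\hat y\ \le\ a^T(y+Yu^*)=(1-\lambda)\,a^Ty+\lambda z^*\ \le\ z^* .$$

The constraints of Q$(y)$ give $\bar A\hat y=b$, $\hat y>0$ and $\eta^T\hat y\le\eta^Ty$. Thus $\hat y$ is feasible for PR. By (4.1) with $\alpha=\frac12$, the change in $F$ is at most $-\frac12+\frac14$. $\square$

**Solving Q(y).** Let $H$ be an affine set meeting the ball $\|u\|\le\frac12$. Let $w$ be its point of least norm, and let $h$ be the orthogonal projection of $Ya$ onto the subspace $H-w$. The intersection of $H$ with the ball is a ball in $H$ centered at $w$. On it, $a^TYu$ is minimized by

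$$u=w-\sqrt{\tfrac14-\|w\|^2}\ \frac{h}{\|h\|}\qquad(u=w\ \text{ if } h=0). \tag{4.4}$$

Apply (4.4) with $H$ defined by the two equations in (4.2). If the result has $\eta^TYu\le0$, it solves Q$(y)$. Otherwise, the segment joining it to an optimal solution of Q$(y)$ meets the hyperplane $\eta^TYu=0$ at a point that is feasible and no worse. In that case, adding this equation to $H$ and applying (4.4) again solves Q$(y)$. The work is a fixed number of orthogonal projections, or $O(n^3)$ operations.

**Algorithm A** $(A,b,c,\xi,\beta,x^0,B^0,q)$

**Step 0 (Start).** Form $y^0$ and set $k=0$.

**Step 1 (Move).** Solve Q$(y^k)$ for $u$, and set $\hat y=y^k+Y^ku$.

**Step 2 (Keep the Best Bound).** Set $B^{k+1}=\max\{B^k,a^T\hat y\}$. Obtain $y^{k+1}$ by adding $B^{k+1}-a^T\hat y$ to the last coordinate of $\hat y$. Increase $k$ by one and return to Step 1.

The adjustment in Step 2 serves only to make the bounds nondecreasing.

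**Theorem 4.2 (Main Theorem).** *Assume A(i)–A(iii) and $q\ge n+1+\sqrt{n+1}$. Each iteration of Algorithm A takes $O(n^3)$ operations and reduces $F$ by at least $1/4$. For every $k$,*

$$Ax^k=b,\qquad x^k>0,\qquad \xi^Tx^{k+1}\le\xi^Tx^k,\qquad B^k\le B^{k+1}\le z^*,$$

$$c^Tx^k-z^*\le c^Tx^k-B^k<\beta\,\xi^Tx^k,$$

*and conclusions (i)–(iv) of Theorem 3.1 hold with*

$$\varepsilon_k=(\xi^Tx^0)\,C_1\exp\big(-k/(4q)\big).$$

**Proof:** The point $y^0$ is feasible for PR, and Theorem 4.1 applies inductively to Step 1. Step 2 leaves $x$ unchanged and does not decrease $t$, so it does not increase $F$. It gives $a^Ty^{k+1}=B^{k+1}\le z^*$, so $y^{k+1}$ is feasible for PR. Now use (3.1) and Theorem 3.1 with $\delta=1/4$. The operation count was obtained after (4.4). $\square$

With $q=n+1+\sqrt{n+1}$, the bound $\varepsilon_k$ is halved every $\lceil4q\ln2\rceil=O(n)$ iterations.

## 5. Enhancements, and the Original Iteration

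**Line-search and finite termination of Phase I.** Both devices of [6] remain available. After Step 2, define for $\alpha\ge0$

$$x(\alpha)=x^k+\alpha(x^{k+1}-x^k),\qquad t(\alpha)=B^{k+1}-(c-\beta\xi)^Tx(\alpha).$$

Whenever $(x(\alpha),t(\alpha))>0$, this point is feasible for PR, has bound $B^{k+1}$, and satisfies $\xi^Tx(\alpha)\le\xi^Tx^k$. Theorem 4.2 therefore remains true if $y^{k+1}$ is replaced by any such point whose potential is no larger. If some $x(\alpha)\ge0$ has $\xi^Tx(\alpha)=0$, it is feasible for LP and Phase I can stop.

**Freund's Algorithm 1.** For a reader who wants the guarantee for that particular iteration, we condense the computation of [6], using the vector $v=Y^{-1}y^*$ in place of dual feasibility. Assume $n\ge3$, as in [6].

At $y=(x,t)$, with bound $B$, Algorithm 1 computes a scaled direction $p\in\mathbb R^N$ and multipliers $\pi,\theta,\mu$. They are defined by the optimality conditions of a projection:

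$$\bar AYp=0,\qquad a^TYp=0,\qquad \eta^TYp\ge0,\qquad \mu\ge0,\qquad \mu\,\eta^TYp=0,$$

$$e+p=Y\Big[\Big(\mu+\frac{q}{\eta^Ty}\Big)\eta+\theta a-\bar A^T\pi\Big]. \tag{5.1}$$

Taking the inner product of (5.1) with $p$ gives $g^Tp=\|p\|^2$.

If $\|p\|\ge\frac45$, the algorithm takes the step $u=-\frac25\,p/\|p\|$. This preserves $B$ and feasibility for PR, and does not increase $\xi^Tx$. By (4.1), $F$ falls by at least $\frac8{25}-\frac2{15}>\frac16$.

If $\|p\|<\frac45$, then $e+p>0$, and the last coordinate of (5.1) gives $0<\theta t<\frac95$. The algorithm keeps $x$ and changes $t$ so that the bound becomes $\hat B=b^T\pi/\theta$. The inner products of (5.1) with $v$ and with $e$ give, respectively,

$$\theta(z^*-\hat B)\ge0,\qquad \theta(\hat B-B)\ \ge\ q-N-e^Tp\ \ge\ \tfrac15\sqrt N\ \ge\ \tfrac25 .$$

So $\hat B\le z^*$, and $t$ is multiplied by at least $\frac{11}9$. Hence $F$ falls by at least $\ln\frac{11}9>\frac16$.

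Theorem 3.1 therefore applies to Algorithm 1 with $\delta=1/6$.

## Appendix

**Proposition A.1.** *For $s>-1$ we have $\ln(1+s)\le s$. For $|s|\le\alpha<1$ we have*

$$\ln(1+s)\ge s-\frac{s^2}{2(1-\alpha)} .$$

**Proof:** The first inequality follows from concavity. For the second, the Taylor series gives $|\ln(1+s)-s|\le\frac12\sum_{i\ge2}|s|^i=s^2/\big(2(1-|s|)\big)$. $\square$
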